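\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\prBPP}{\mathsf{prBPP}}
\newcommand{\prP}{\mathsf{prP}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Profile lasso integrals and convex hull volumes are complete for randomized polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in $\ell_1$-penalized regression leads to high-dimensional integrals that can be estimated by sampling, and much work has gone into replacing sampling by deterministic approximations. Here we show that for several of these integrals, a deterministic polynomial-time approximation scheme exists if and only if randomness can be removed from all polynomial-time algorithms, that is, $\prP=\prBPP$. The result covers the partition function and the coefficient means of an elastic net in which some coefficients are maximized out, the expected log-partition function of the ordinary Bayesian elastic net, and the volume of the convex hull of a given list of points. Each of these approximation problems is complete for $\prBPP$ under deterministic polynomial-time reductions. For volumes in $\R^n$, the equivalence persists when an error factor $\exp(n^{1-\delta})$ is allowed. The proof embeds an arbitrary Boolean circuit in a small convex perturbation of the $\ell_1$-norm.
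\end{abstract}

\section{Introduction}

When a regression problem has more predictors than samples, the coefficients are commonly estimated with a lasso \cite{lasso} or elastic net \cite{enet} penalty. The point estimate solves a convex program and can be computed deterministically in polynomial time. Quantifying its uncertainty requires integration, and in practice this means Markov chain Monte Carlo \cite{park,hans}. One would like to know whether the randomness is needed.

Michoel \cite{michoel} proposed a deterministic alternative for the Bayesian lasso and elastic net, based on a stationary phase approximation in Fourier space. Its guiding principle is that integration and the Fourier transform are the positive-temperature counterparts of minimization and convex duality. That paper also considers marginal distributions in which the remaining coefficients are optimized instead of integrated, and suggests that the stationary phase method may extend to any convex energy with an $\ell_1$-penalty. Error bounds for saddle point methods in growing dimension are available when the dimension is small compared to the large parameter \cite{tangreid,katsevich}. They do not say whether some deterministic method could be accurate for every design.

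The same question is an old one in convex geometry. Volumes of convex bodies and integrals of log-concave functions can be approximated in randomized polynomial time \cite{dfk,lv}. Deterministic approximation is impossible when the body is accessed through an oracle \cite{bf}, but that lower bound does not apply to a polytope written out in the input. For such polytopes exact computation is $\#\mathsf P$-hard \cite{df}, and, as Barvinok and Rudelson point out \cite{br}, deterministic approximation might yet match randomized approximation. The available guarantees have exponential error \cite{br,tandon} or require weak local interactions \cite{barvinok}.

Here we determine the complexity of this problem for polytopes given by their vertices, and for several lasso integrals. They are complete for randomized polynomial time: every randomized polynomial-time computation can be translated, deterministically and in polynomial time, into a single instance of any one of them.

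The main difficulty is to represent a circuit by a linear program that is stable under small errors. The classical representation \cite{dlr} can double the error at each layer. The closest earlier work is that of Kalai, Raz and Regev \cite{krregev}, who proved hardness of approximate linear programming over a fixed polytope by means of no-signaling proofs \cite{krrothblum}. We use their idea of protecting the state of a computation by an error-correcting code. Their reduction takes quasi-polynomial time. To reach polynomial size we construct a hash function whose collision bound can be verified by a short random walk, modelled on the noisy binary search of Feige, Raghavan, Peleg and Upfal \cite{frpu}.

\section{Analytic results}
\label{sec:results}

Let $A\in\R^{n\times p}$ be a design matrix with columns $A_1,\dots,A_p$, and let $y\in\R^n$ be a response. We do not require the data to be standardized. In the notation of \cite{michoel}, the elastic net cost function is
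\begin{equation*}
  \Lc(x\mid y,A)=\frac1{2n}\|y-Ax\|^2+\lambda\|x\|^2+2\mu\|x\|_1 .
\end{equation*}
Up to a constant, it is a special case of
\begin{equation*}
  H(x)=x^TCx-2w^Tx+2\mu\|x\|_1 ,
\end{equation*}
where all eigenvalues of the symmetric matrix $C$ are at least $\lambda>0$. The inverse temperature is denoted by $\tau$.

For a subset $I\subseteq\{1,\dots,p\}$, define the profile distribution and its partition function by
\begin{equation}\label{eq:profile}
  p_I(x_I)=\frac1{Z_I}\exp\Bigl(-\tau\min_{x_{I^c}}H(x)\Bigr),\qquad
  Z_I=\int_{\R^{I}}\exp\Bigl(-\tau\min_{x_{I^c}}H(x)\Bigr)dx_I .
\end{equation}
This is the normalized form of the maximum-likelihood-based marginal in \cite{michoel}. The empty set corresponds to point estimation, and the full set to the usual posterior.

If $A$ has rank $n$, the lasso penalty induces a norm on the fitted values,
\begin{equation*}
  \|\theta\|_A=\min\{\|x\|_1: Ax=\theta\},
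\end{equation*}
whose unit ball is $K_A=\conv\{\pm A_1,\dots,\pm A_p\}$. This is the synthesis penalty of signal processing \cite{elad}. The density proportional to $e^{-\|\theta\|_A}$, also used in differential privacy \cite{ht}, has normalization constant
\begin{equation}\label{eq:ZA}
  Z_A=\int_{\R^n}e^{-\|\theta\|_A}d\theta=n!\,\vol(K_A).
\end{equation}

We consider five quantities, in which $y$ is standard normal in $\R^n$ and $i\in I$ is a given index:
\begin{align*}
  F_1&=\log\vol(K_A), & F_2&=\log Z_I, & F_3&=\int x_i\,p_I(x_I)\,dx_I,\\
  F_4&=\log\E\|y\|_A, & F_5&=\E\log\int_{\R^p}e^{-\tau\Lc(x\mid y,A)}dx .
\end{align*}
By duality, $\E\|y\|_A$ is the Gaussian width of the lasso dual polytope $\{u:\|A^Tu\|_\infty\le1\}$. The quantity $F_5$ is the average log-partition function of the ordinary Bayesian elastic net when the response is pure noise.

All matrix entries and parameters, including $\lambda$, are rational, with numerators and denominators written in unary. Hardness therefore cannot come from high-precision input. The \emph{gap problem} for $F$ takes an instance, a rational threshold $t$ and an accuracy $\eta$, with $1/\eta$ in unary, and asks to distinguish $F\ge t+\eta$ from $F\le t-\eta$. The classes $\prP$ and $\prBPP$ consist of the promise problems solvable in deterministic and in bounded-error randomized polynomial time.

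\begin{thm}\label{thm:main}
For each of $F_1,\dots,F_5$, the gap problem is complete for $\prBPP$ under deterministic polynomial-time many-one reductions. Moreover, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\prP=\prBPP$.
\item[(ii)] Each of $F_1,\dots,F_5$ can be computed to additive error $\eta$ in deterministic time polynomial in the input length and $1/\eta$.
\item[(iii)] At least one of them can be so computed.
\item[(iv)] For some $0<\delta<1$, a deterministic polynomial-time algorithm approximates $\vol(K_A)$ within a factor $\exp(n^{1-\delta})$.
\item[(v)] For some $0<\delta<1$, a deterministic polynomial-time algorithm approximates $Z_I$ within a factor $\exp(p^{1-\delta})$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:proof}. It starts from a Boolean circuit $\Gamma$ with $k$ inputs and acceptance probability $\acc(\Gamma)=2^{-k}\sum_b\Gamma(b)$. The first step is a stable linear description of $\Gamma$.

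\begin{prop}\label{prop:lp}
From $\Gamma$ one can construct in polynomial time a zero-one matrix $B$, a polynomially bounded integer $L\ge1$, and distinct marked coordinates $z_{\rm out}$ and $z_{i,0},z_{i,1}$ $(1\le i\le k)$, such that the following hold for every $b\in\{0,1\}^k$.
\begin{enumerate}
\item[(a)] There is a zero-one solution of $Bz=\one$ with $z_{\rm out}=\Gamma(b)$, $z_{i,b_i}=1$ and $z_{i,1-b_i}=0$ for all $i$.
\item[(b)] Every $z\ge0$ satisfies
\begin{equation}\label{eq:sound}
  z_{\rm out}\le\Gamma(b)+2\sum_{i=1}^k z_{i,1-b_i}+L\|Bz-\one\|_1 .
\end{equation}
\end{enumerate}
Each column of $B$ contains between one and three ones, and each marked column contains exactly one.
\end{prop}

The second step turns this system into a design matrix with
\begin{equation}\label{eq:norm}
  \|\theta\|_A=\|\theta\|_1-\varepsilon\,\varphi(|\theta|),
\end{equation}
where $|\theta|$ is the vector of absolute values and $\varphi$ is the value of a packing program with capacities $|\theta|$. Under the double-exponential distribution the capacities are independent. Comparisons between pairs of them supply random input bits, and averages of many of them supply the right-hand side $\one$. Up to explicit terms, a scale factor and a small error, $\varphi$ then equals the output of the circuit. The acceptance probability appears in all five quantities at first order in $\varepsilon$.

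\section{Computational consequences}

Since the algorithm of \cite{dfk} accepts arbitrary convex hulls with coordinates written in binary, Theorem~\ref{thm:main} shows that the volume of a convex hull has a deterministic fully polynomial approximation scheme exactly when $\prP=\prBPP$. The hard instances for the gap problem are close to the simplest possible ones. Their vertices have at most three non-zero coordinates, they are invariant under sign changes of the coordinates, and they lie between the $\ell_1$-ball and its dilation by $1+1/n$.

A deterministic scheme for any one of the five quantities would give $\mathsf P=\mathsf{BPP}$. It would also derandomize every fully polynomial randomized approximation scheme \cite{goldreich}, and prove that $\mathsf{NEXP}$ does not have polynomial-size circuits \cite{ikw}. Conversely, all five schemes exist under the circuit hardness assumption of \cite{iw}.

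The exponent in (iv) is close to what can be achieved without such assumptions. The algorithm of \cite{tandon}, applied to the dual polytope and combined with the Santal\'o and Bourgain--Milman inequalities \cite{bm}, approximates $\vol(K_A)$ within $e^{O(n)}$ in quasi-polynomial time.

Finally, $Z_I$ is the partition function of an $\ell_1$-penalized model in the variables $x_I$, with a convex energy that can be evaluated by quadratic programming. Suppose that a polynomial-time extension of the stationary phase method to general convex energies had error at most $p^{1-\delta}$ in the log-partition function. By (v), it would derandomize all of $\prBPP$.

\section{Conclusions}

For profile lasso integrals and convex hull volumes, replacing Monte Carlo by a deterministic method with a worst-case guarantee is the same problem as removing randomness from computation in general. The equivalence holds at the level of polynomial time, for inputs of polynomial magnitude, and for very coarse approximations.

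The theorem does not cover the partition function of the ordinary Bayesian lasso at one fixed response, which is the case $I=\{1,\dots,p\}$. Nor does it cover volumes of polytopes given by their facets. In our construction the coefficients that evaluate the circuit must fluctuate much less than the variables that supply its input. This is ensured by minimization in $F_1,\dots,F_4$ and by a low temperature in $F_5$. We do not know how to arrange it when all variables are integrated at one temperature.

The polynomials in the reduction have large degree, and the designs are artificial. The result concerns guarantees for all designs, and is compatible with the high accuracy observed on real data in \cite{michoel}.

\appendix
\begin{center}{\Large\textbf{Appendices}}\end{center}

\section{Basic results on randomized computation}

\subsection{Circuits}
\label{app:circuits}

A circuit $\Gamma$ has input values $g_1,\dots,g_k$, with $k\ge1$, and NAND gates
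\begin{equation*}
  g_t=1-g_{l(t)}g_{r(t)},\qquad l(t),r(t)<t,\quad k<t\le s .
\end{equation*}
Its output is $g_s$, where $s>k$. Distinguishing $\acc(\Gamma)\ge2/3$ from $\acc(\Gamma)\le1/3$ is complete for $\prBPP$ under polynomial-time many-one reductions, because a randomized algorithm with a fixed input can be unrolled into a circuit on its random bits. In Appendix~\ref{app:proof}, ``polynomial'' means polynomial in $s$, and constants in $O(\cdot)$ are absolute.

\subsection{The five gap problems are in $\prBPP$}
\label{app:member}

We use two published results. First, the volume of a convex body with a membership oracle and given inner and outer balls can be estimated to relative error $\eta$ in randomized time polynomial in the dimension, $1/\eta$ and the encoding length of the balls \cite{dfk}. This covers $F_1$, since membership in $K_A$ is a linear program.

Second, let $V$ be a convex function with an evaluation oracle and a known minimizer $\hat\theta$, and suppose that
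\begin{equation}\label{eq:round}
  a_1\|v\|^2\le V(\hat\theta+v)-V(\hat\theta)\le a_2(\|v\|+\|v\|^2).
\end{equation}
Then $\int e^{-V}$ can be estimated to relative error $\eta$, and the corresponding density can be sampled to total variation error $\eta$, in randomized time polynomial in the dimension, $1/a_1$, $a_2$ and $1/\eta$ \cite{lv}.

The function $V(x_I)=\tau\min_{x_{I^c}}H(x)$ can be evaluated and minimized by convex quadratic programming. It is $2\tau\lambda$-strongly convex. The minimizer $\hat x$ of $H$ satisfies $\|C\hat x-w\|_\infty\le\mu$, so
\begin{equation*}
  H(\hat x+v)-H(\hat x)\le v^TCv+4\mu\|v\|_1 .
\end{equation*}
Hence \eqref{eq:round} holds with polynomial bounds, which covers $F_2$. By strong convexity each coordinate has variance at most $1/(2\tau\lambda)$ under $p_I$, so a sample average estimates $F_3$.

For $F_4$, a sample average suffices by the Gaussian moment comparison $\E\|y\|_A^2=O((\E\|y\|_A)^2)$. For $F_5$, the logarithm of the inner integral and its gradient in $y$ are bounded by a polynomial in the input length times $1+\|y\|^2$. We can therefore average over polynomially many rounded samples of $y$, estimating each inner integral as for $F_2$.

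\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

\subsection{A hash function computed on a tree}

Let $\F$ be the field with $q=67$ elements, and put
\begin{equation*}
  D=\max(2,\lceil\log_2s\rceil),\qquad T=3D,\qquad\text{so that}\quad 2^{-T}\le\frac1{16s}.
\end{equation*}
Take a complete binary tree with leaves $1,\dots,2^D$ at level $0$ and root at level $D$. Attach a path of $T$ further nodes above the root, at levels $D+1,\dots,D+T$. The $T+1$ nodes of level at least $D$ form the \emph{stem}. The children of a node $v$ are denoted by $v'$ and $v''$. Terms referring to a missing child are zero.

A \emph{seed} is a sequence $\omega=(c_1,\dots,c_T)$ with $c_i\in\F^2$. Write $\omega_i=(c_1,\dots,c_i)$, and $\omega_0=\emptyset$. A node is \emph{active} in round $i$ if its level has the same parity as $i$. In round $i$, each active node adds to its label a linear combination of the labels of its children, with coefficients $c_i$.

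Formally, we introduce $\F$-valued variables $g_1,\dots,g_s$, and a variable $W(t,\omega_i,v)$ for each $0\le t\le s$, each seed prefix $\omega_i$ and each node $v$. Seeds with a common prefix share the variables belonging to that prefix. The \emph{hash} $h_{t,\omega}$ is the vector of variables $W(t,\omega,v)$ with $v$ in the stem. We consider the following equations.
\begin{enumerate}
\item[(E1)] $g_i(1-g_i)=0$ for $i\le k$, and $g_t=1-g_{l(t)}g_{r(t)}$ for $t>k$.
\item[(E2)] $W(t,\emptyset,v)=g_j$ if $v$ is a leaf $j\le t$, and $W(t,\emptyset,v)=0$ otherwise.
\item[(E3)] If $v$ is active in round $i$, then
\begin{equation*}
  W(t,\omega_i,v)=W(t,\omega_{i-1},v)+c_{i1}W(t,\omega_{i-1},v')+c_{i2}W(t,\omega_{i-1},v'').
\end{equation*}
Otherwise $W(t,\omega_i,v)=W(t,\omega_{i-1},v)$.
\item[(E4)] $h_{0,\omega}=0$ and $h_{t,\omega}=h_{t-1,\omega}+g_t\,a_{t,\omega}$.
\end{enumerate}
Here $a_{t,\omega}\in\F^{T+1}$ is the constant vector of stem labels obtained by running the $T$ rounds from the indicator of leaf $t$.

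An input $b\in\{0,1\}^k$ determines a value for every variable through $g_i=b_i$ and (E1)--(E3). These values satisfy (E4) by linearity. When $b$ is fixed, we call them \emph{right} and all other values \emph{wrong}. A hash is wrong if at least one of its entries is wrong.

\subsection{Local distributions}

Let $\U$ be the family of the following sets of variables.
\begin{enumerate}
\item[(U1)] Take $1\le j\le t\le s$, a seed $\omega$, and a walk $u_1,\dots,u_T$ along edges of the tree, where $u_1$ is the parent of leaf $j$. The set consists of $g_j$, $W(t,\emptyset,j)$, the entries of $h_{t,\omega}$, and the variables $W(t,\omega_{i-1},v)$ and $W(t,\omega_i,v)$ for $v\in\{u_i,u_i',u_i''\}$ and $1\le i\le T$.
\item[(U2)] Take $1\le t\le s$ and a seed $\omega$. The set consists of the entries of $h_{t-1,\omega}$ and $h_{t,\omega}$, the variable $g_t$, and also $g_{l(t)}$ and $g_{r(t)}$ if $t>k$.
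\item[(U3)] The singletons $\{g_1\},\dots,\{g_k\}$ and $\{g_s\}$.
\end{enumerate}
There are $O(s^2q^{2T}3^T)$ sets, and each has at most $Q=q^{7T+3}$ assignments. Both numbers are polynomial. An assignment to $U\in\U$ is \emph{valid} if it satisfies every equation in (E1)--(E4) whose variables all lie in $U$.

As in the Sherali--Adams relaxation \cite{sa}, a \emph{local distribution} $\rho$ is a family of probability distributions $\rho_U$ on $\F^U$, for $U\in\U$, whose marginals agree on all pairwise intersections. An event involving only variables from one member of $\U$ then has a well-defined probability $\rho(\cdot)$. Put
\begin{equation*}
  \zeta=\sum_{U\in\U}\rho_U(\text{the assignment is not valid}).
\end{equation*}
A local distribution need not come from a joint distribution of all the variables. The next lemma shows that the hash detects errors nevertheless. The symbol $\E_\omega$ denotes the average over all seeds.

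\begin{lem}\label{lem:walk}
For every input $b$, every local distribution $\rho$ and all $1\le j\le t\le s$,
\begin{equation*}
  \E_\omega\,\rho(g_j\text{ wrong},\ h_{t,\omega}\text{ right})\le2^{-T}\rho(g_j\text{ wrong})+\zeta .
\end{equation*}
\end{lem}

\begin{proof}
We define a random experiment. To \emph{read} a variable means to draw its value from $\rho$, conditionally on all values read so far. A variable that has already been read keeps its value. The experiment contains a walk, which is stopped as soon as the values read violate an equation.

Read $g_j$, and stop the walk if it is right. Otherwise read $W(t,\emptyset,j)$, and let $u_1$ be the parent of leaf $j$. As long as the walk continues, we maintain the following invariant at the start of round $i$:
\begin{quote}
the level of $u_i$ has the parity of $i$, and some $W(t,\omega_{i-1},v)$ with $v\in\{u_i,u_i',u_i''\}$ has been read and is wrong.
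\end{quote}
By (E2) this holds for $i=1$.

In round $i$, first read $W(t,\omega_{i-1},v)$ for $v=u_i,u_i',u_i''$. Let $\Delta,\Delta',\Delta''$ be their differences from the right values. These are not all zero. Next draw $c_i$ uniformly from $\F^2$, independently of the past, and read $W(t,\omega_i,v)$ for the same nodes. Call the round \emph{bad} if
\begin{equation*}
  \Delta+c_{i1}\Delta'+c_{i2}\Delta''=0 .
\end{equation*}
Given the past, this has probability at most $1/q$.

If the round is not bad, then by (E3) the new label of $u_i$ is wrong, and we let $u_{i+1}$ be the parent of $u_i$. The parent exists because $u_i$ has level at most $i\le T$. If the round is bad, then $\Delta'$ or $\Delta''$ is non-zero, and we let $u_{i+1}$ be the first child with a non-zero difference. This child is inactive in round $i$, so its new label is still wrong. In both cases the invariant is preserved.

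After round $T$, or after the walk has stopped, draw the remaining part of $\omega$ and read $h_{t,\omega}$. All variables read lie in one set of type (U1), obtained by extending the walk arbitrarily if it stopped early. The experiment is therefore well defined. Since the marginals agree, the distribution used for a read does not depend on that extension or on the part of the seed not yet drawn.

Condition on $\omega$. The reads that precede the final reading of the hash form a decision tree. By the chain rule, the probability of reaching a leaf with partial assignment $a$ and then reading the hash value $\chi$ is $\rho(a,\,h_{t,\omega}=\chi)$. The same expression is defined at every node of the decision tree, and its value at a node is the sum of its values at the children. Summing upwards to the nodes just below the first read shows that $(g_j,h_{t,\omega})$ has the distribution prescribed by $\rho$. Thus the left side of the lemma is the probability, in the experiment, that $g_j$ is wrong and the hash is right.For fixed $\omega$, any two distinct leaves disagree on a variable that both have read. Assign to each leaf a set $U\in\U$ containing its variables. The leaves assigned to one set $U$ describe disjoint events under $\rho_U$. It follows that the probability of stopping at a violated equation is at most $\zeta$.

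Now let $\omega$ be random again. Conditionally on $g_j$ being wrong, the probability of more than $D$ bad rounds is at most $2^Tq^{-D}\le2^{-T}$, because $q\ge64$ and $T=3D$.

It remains to consider the case where $g_j$ is wrong, no equation is violated, and at most $D$ rounds are bad. Then $u_{T+1}$ has level at least $1+T-2D=D+1$, so this node and its child belong to the stem. By the invariant, $h_{t,\omega}$ is wrong.
\end{proof}

\begin{lem}\label{lem:stable}
For every input $b$ and every local distribution $\rho$,
\begin{equation*}
  \rho(g_s\ne\Gamma(b))\le2\sum_{i=1}^k\rho(g_i\ne b_i)+10s\zeta .
\end{equation*}
\end{lem}

\begin{proof}
Let $e_t=\E_\omega\,\rho(h_{t,\omega}\text{ wrong})$. For $j\le t$, Lemma~\ref{lem:walk} gives
\begin{equation}\label{eq:bit}
  \rho(g_j\text{ wrong})\le\frac{e_t+\zeta}{1-2^{-T}} .
\end{equation}
Substituting this back into the lemma yields
\begin{equation}\label{eq:hidden}
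  \E_\omega\,\rho(g_j\text{ wrong},\ h_{t,\omega}\text{ right})\le2\cdot2^{-T}e_t+2\zeta .
\end{equation}
We now use the sets of type (U2). By (E4) we have $e_0\le\zeta$, and
\begin{equation*}
  e_t\le e_{t-1}+\rho(g_t\ne b_t)+\zeta\qquad(1\le t\le k).
\end{equation*}
For $t>k$, a valid assignment in which $h_{t-1,\omega}$, $g_{l(t)}$ and $g_{r(t)}$ are right also has $h_{t,\omega}$ right. Two applications of \eqref{eq:hidden} at time $t-1$ give
\begin{equation*}
  e_t\le(1+4\cdot2^{-T})e_{t-1}+5\zeta\le\Bigl(1+\frac1{4s}\Bigr)e_{t-1}+5\zeta .
\end{equation*}
Hence
\begin{equation*}
  e_s\le\exp(1/4)\Bigl[\sum_{i=1}^k\rho(g_i\ne b_i)+(5s+1)\zeta\Bigr].
\end{equation*}
The result follows from \eqref{eq:bit} with $j=t=s$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lp}}

Introduce a real variable $z_U(a)$ for each $U\in\U$ and each valid assignment $a$ to $U$. Set $z_U(a)=0$ for invalid assignments. Impose the equations
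\begin{equation}\label{eq:rows}
  \sum_az_U(a)=1,\qquad
  \sum_{a:\,a|_{U\cap U'}\ne a_0}z_U(a)+\sum_{a':\,a'|_{U\cap U'}=a_0}z_{U'}(a')=1
\end{equation}
for all $U\ne U'$ and all $a_0\in\F^{U\cap U'}$. They form a zero-one system $B_0z=\one$ with a polynomial number $R_0$ of rows. Mark the coordinates $z_{i,0}=z_{\{g_i\}}(0)$, $z_{i,1}=z_{\{g_i\}}(1)$ and $z_{\rm out}=z_{\{g_s\}}(1)$. The indicators of the right assignments give property (a).

To prove (b), let $z\ge0$ and $d=\|B_0z-\one\|_1$. We first correct $z$ to a local distribution, using the smoothing argument of \cite{rs}. Subtracting the two equations in \eqref{eq:rows} shows that the marginals of $z_U$ and $z_{U'}$ on $U\cap U'$ differ by at most $d$ at each point. Consequently the Fourier coefficients
\begin{equation*}
  \hat z_U(\kappa)=\sum_az_U(a)\,e^{2\pi\mathrm i\,\kappa\cdot a/q}
\end{equation*}
satisfy $|\hat z_U(\kappa)-\hat z_{U'}(\kappa)|\le Qd$ whenever $\kappa$ is supported in $U\cap U'$. Also $|\hat z_U(0)-1|\le d$.

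For each non-empty set of variables contained in a member of $\U$, fix one such member. Define $\tilde z_U$ by replacing each coefficient $\hat z_U(\kappa)$, $\kappa\ne0$, with the coefficient of the member fixed for the support of $\kappa$, and replacing $\hat z_U(0)$ with $1$. The functions $\tilde z_U$ are real, sum to one and have consistent marginals. By Fourier inversion they differ from $z_U$ by at most $Qd$ at each point. Therefore
\begin{equation*}
  \rho_U(a)=\frac{\tilde z_U(a)+Q^2d\,q^{-|U|}}{1+Q^2d}
\end{equation*}
is non-negative and defines a local distribution, with $\|\rho_U-z_U\|_1\le3Q^2d$. In particular,
\begin{gather*}
  \zeta\le3|\U|Q^2d,\qquad \rho(g_i\ne b_i)\le z_{i,1-b_i}+3Q^2d,\\
  z_{\rm out}\le\Gamma(b)+\rho(g_s\ne\Gamma(b))+3Q^2d .
\end{gather*}
Lemma~\ref{lem:stable} now gives \eqref{eq:sound} for $B_0$, with the constant $L_0=3Q^2(1+2k+10s|\U|)$.

It remains to make the columns sparse. Replace each variable $z_j$ by a chain
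\begin{equation*}
  z_j^0,\ \bar z_j^1,\ z_j^1,\ \dots,\ \bar z_j^{R_0},\ z_j^{R_0},
\end{equation*}
and require every two consecutive members to sum to one. Write row $r$ of $B_0$ in terms of the copies $z_j^r$, and move the marks to the copies $z_j^0$. Call the resulting system $Bz=\one$. It has the required column counts and satisfies (a).

The difference $|z_j^r-z_j^0|$ is at most the total absolute residual in chain $j$. Summing over the rows of $B_0$ gives $\|B_0z^0-\one\|_1\le R_0\|Bz-\one\|_1$. Thus (b) holds with $L=R_0L_0$. \qed

\subsection{A packing program with random capacities}

Let $B$ have $R$ rows. For capacities $\xi\in\R_+^R$ and $\alpha=(\alpha_{i,0},\alpha_{i,1})_{i\le k}\in\R_+^{2k}$, let $\Psi(\xi,\alpha)$ be the maximum of
\begin{equation}\label{eq:obj}
  z_{\rm out}+L\,\one^TBz+2\sum_{i=1}^kf_i
\end{equation}
over $z,f\ge0$, subject to
\begin{equation*}
  Bz\le\xi,\qquad f_i+z_{i,0}\le\alpha_{i,0},\qquad f_i+z_{i,1}\le\alpha_{i,1}.
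\end{equation*}
Each variable occurs in between one and three constraints, and its objective coefficient lies in $[0,\gamma]$, where $\gamma=3L+1$. If one capacity is lowered, feasibility can be restored by lowering the variables in that constraint by at most the same total amount. Hence $\Psi$ is $\gamma$-Lipschitz for the $\ell_1$-norm. It is also non-decreasing and positively homogeneous.

\begin{lem}\label{lem:packing}
Let $b_i=1$ if $\alpha_{i,1}>\alpha_{i,0}$, and $b_i=0$ otherwise. Put $m_i=\min(\alpha_{i,0},\alpha_{i,1})$, and let $N$ be the number of indices $i$ with $|\alpha_{i,0}-\alpha_{i,1}|<1$. Then
\begin{equation*}
  \Bigl|\Psi(\xi,\alpha)-LR-2\sum_im_i-\Gamma(b)\Bigr|\le\gamma\bigl(\|\xi-\one\|_1+N\bigr).
\end{equation*}
\end{lem}

\begin{proof}
Replace $\xi$ by $\one$, and increase $\alpha_{i,b_i}$ by one for each of the $N$ exceptional indices. This leaves $b$ and the $m_i$ unchanged, and changes $\Psi$ by at most the right-hand side. We may therefore assume that $\xi=\one$ and $N=0$.

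A feasible point has $\one^TBz=R-\|Bz-\one\|_1$ and $f_i\le m_i-z_{i,1-b_i}$. By \eqref{eq:sound}, the objective \eqref{eq:obj} is at most $LR+2\sum_im_i+\Gamma(b)$. This value is attained by the solution in Proposition~\ref{prop:lp}(a), together with $f_i=m_i$.
\end{proof}

Set
\begin{equation*}
  M=(200\gamma R)^2,\qquad\Lambda=2(200\gamma k)^2,\qquad G=\gamma\Lambda,\qquad n=RM+2k .
\end{equation*}
Divide the coordinates of $X\in\R_+^n$ into $R$ blocks of size $M$ and $k$ pairs $(X_{i,0},X_{i,1})$. Let $\xi_r$ be the average of block $r$, let $(\alpha_{i,0},\alpha_{i,1})=\Lambda(X_{i,0},X_{i,1})$, and define
\begin{equation*}
  \varphi(X)=\Psi(\xi,\alpha)/G .
\end{equation*}
The function $\varphi$ is non-decreasing, positively homogeneous and $1$-Lipschitz for the $\ell_1$-norm. In particular, $0\le\varphi(X)\le\|X\|_1$.

Suppose that the coordinates of $X$ are independent, that those in the blocks have mean one and variance at most one, and that each $X_{i,0}$ has a density bounded by one. Then
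\begin{equation*}
  \E(\xi_r-1)^2\le1/M,\qquad\Pr(|\alpha_{i,0}-\alpha_{i,1}|<1)\le2/\Lambda .
\end{equation*}
Lemma~\ref{lem:packing} and the triangle inequality in $L^2$ give
\begin{equation}\label{eq:signal}
  G\varphi(X)=LR+2\Lambda\sum_{i=1}^k\min(X_{i,0},X_{i,1})+\Gamma(b)+\mathcal E,
\end{equation}
where
\begin{equation*}
  (\E\,\mathcal E^2)^{1/2}\le\gamma R/\sqrt M+\gamma k\sqrt{2/\Lambda}=0.01 .
\end{equation*}
If the two members of every pair have the same distribution, then $b$ is uniform on $\{0,1\}^k$.

\subsection{The design matrix}

We first write $\varphi$ as a packing program whose capacities are the individual coordinates of $X$. A variable of \eqref{eq:obj} that occurs in $m\le3$ rows of $B$ is replaced by $M^m$ versions, one for each choice of a coordinate from each of the corresponding blocks. One unit of a version consumes $M$ units of each chosen coordinate. A variable that occurs in the constraint for $\alpha_{i,0}$ or $\alpha_{i,1}$ consumes $1/\Lambda$ units of $X_{i,0}$ or $X_{i,1}$, respectively.

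Adding up the versions turns a feasible solution of the new program into one of the old program. Conversely, a variable can be split among its versions using product weights, with the weights in each block proportional to the coordinates of $X$. A variable that uses a block of zeros must itself be zero. Both operations preserve the objective, and so
\begin{equation}\label{eq:pack}
  \varphi(X)=\max\Bigl\{\sum_jr_jv_j:\ v\ge0,\ \sum_jv_jd_j\le X\Bigr\}.
\end{equation}
There are polynomially many vectors $d_j$. Each has between one and three non-zero entries, equal to $M$ or $1/\Lambda$. The numbers $Gr_j$ are integers, and $0\le r_j\le\varphi(d_j)\le\|d_j\|_1$.

Let
\begin{equation}\label{eq:eps}
  \varepsilon=\frac1{c_0n^2G},
\end{equation}
where $c_0\ge32$ is a sufficiently large absolute integer. The columns of $A$ are the $n$ unit vectors, together with the vectors
\begin{equation*}
  A_{j,\sigma}=\frac{\sigma\circ d_j}{\|d_j\|_1-\varepsilon r_j}.
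\end{equation*}
Here $\sigma$ ranges over the at most eight sign patterns on the support of $d_j$, and $\circ$ is the entrywise product. Each column has a polynomially bounded common denominator, and $\ell_1$-norm at most $1/(1-\varepsilon)\le1+1/n$.

\begin{lem}\label{lem:norm}
This matrix satisfies \eqref{eq:norm} for every $\theta\in\R^n$.
\end{lem}

\begin{proof}
Let $v$ be optimal in \eqref{eq:pack} for $X=|\theta|$. For each $j$, choose $\sigma$ to agree with the signs of $\theta$, and give $A_{j,\sigma}$ the coefficient $v_j(\|d_j\|_1-\varepsilon r_j)$. Represent the remainder of $\theta$ by unit vectors. The resulting coefficient vector has $\ell_1$-norm $\|\theta\|_1-\varepsilon\varphi(|\theta|)$.

Conversely, let $Ax=\theta$, and let $x^0$ be the part of $x$ belonging to the unit vectors. Put
\begin{equation*}
  v_j=\frac{\sum_\sigma|x_{j,\sigma}|}{\|d_j\|_1-\varepsilon r_j},\qquad X=|x^0|+\sum_jv_jd_j .
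\end{equation*}
Then $X\ge|\theta|$, and
\begin{equation*}
  \|x\|_1=\|X\|_1-\varepsilon\sum_jr_jv_j\ge\|X\|_1-\varepsilon\varphi(X)\ge\|\theta\|_1-\varepsilon\varphi(|\theta|).
\end{equation*}
The last step uses $\varphi(X)-\varphi(|\theta|)\le\|X\|_1-\|\theta\|_1$.
\end{proof}

We also need an elastic net version of this norm. With $\nu=n/\varepsilon^2$, define
\begin{equation*}
  J_\theta(x)=\nu\|\theta-Ax\|^2+\varepsilon^2\|x\|^2+\|x\|_1 .
\end{equation*}
Then
\begin{equation}\label{eq:J}
  \|\theta\|_A-\varepsilon^2\le\min_xJ_\theta(x)\le\|\theta\|_A+\varepsilon^2\|\theta\|_1^2 .
\end{equation}
For the upper bound, take a solution of $Ax=\theta$ of least $\ell_1$-norm. For the lower bound, use $\|x\|_1\ge\|Ax\|_A\ge\|\theta\|_A-\sqrt n\,\|\theta-Ax\|$ and complete the square.

\subsection{First-order expansion of the five quantities}

\begin{lem}\label{lem:expand}
Let $\theta\in\R^n$ be a random vector whose coordinates have densities bounded by $e^{-|t|/2}$. Suppose that $\psi(\theta)=\varepsilon'\varphi(|\theta|)+r(\theta)$, where $0\le\varepsilon'\le\varepsilon$ and $-\varepsilon^2\|\theta\|_1^2\le r(\theta)\le\varepsilon^2$. Then $e^{\psi(\theta)}-1-\varepsilon'\varphi(|\theta|)$ has $L^2$-norm $O(\varepsilon^2n^2)$.
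\end{lem}

\begin{proof}
Write $S=\|\theta\|_1$. Since $0\le\varphi\le S$ and $\varepsilon\le1/(32n)$,
\begin{equation*}
  |e^\psi-1-\varepsilon'\varphi|\le|r|+\psi^2e^{\varepsilon S+1}\le O(\varepsilon^2n^2)\,e^{S/(8n)} .
\end{equation*}
By convexity, $\E e^{S/(4n)}\le\frac1n\sum_i\E e^{|\theta_i|/4}\le8$.
\end{proof}

In what follows, $\pm a$ stands for a number of absolute value at most $a$. By \eqref{eq:eps}, an error $O(\varepsilon^2n^2)$ is an arbitrarily small multiple of $\varepsilon/G$ when $c_0$ is large. We absorb such errors into the terms $\pm0.1$.

\paragraph{The volume.}
Give $\theta$ the density $2^{-n}e^{-\|\theta\|_1}$. The coordinates of $|\theta|$ are independent standard exponentials, and the minimum of two of them has mean $1/2$. Lemmas~\ref{lem:norm} and \ref{lem:expand}, together with \eqref{eq:signal}, give
\begin{equation}\label{eq:F1}
  \log\frac{Z_A}{2^n}=\log\E e^{\varepsilon\varphi(|\theta|)}=\frac\varepsilon G\bigl(LR+\Lambda k+\acc(\Gamma)\pm0.1\bigr).
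\end{equation}
By \eqref{eq:ZA}, $F_1=\log Z_A-\log n!$.

\paragraph{The profile partition function.}
Use the coefficient vector $(\theta,x)$, let $I$ index the coordinates of $\theta$, and take $\tau=\mu=1/2$ and
\begin{equation*}
  H(\theta,x)=J_\theta(x)+\varepsilon^2\|\theta\|^2+\|\theta\|_1-2w_I^T\theta .
\end{equation*}
This has the form required in Section~\ref{sec:results}, with $\lambda=\varepsilon^2$ and $w_{I^c}=0$. The numerators and denominators of all its parameters are polynomially bounded. By \eqref{eq:J},
\begin{equation}\label{eq:prof}
  -\tau\min_xH(\theta,x)=-\|\theta\|_1+w_I^T\theta+\psi(\theta),
\end{equation}
where $\psi$ is as in Lemma~\ref{lem:expand} with $\varepsilon'=\varepsilon/2$. Taking $w_I=0$, we obtain
\begin{equation}\label{eq:F2}
  F_2=n\log2+\frac\varepsilon{2G}\bigl(LR+\Lambda k+\acc(\Gamma)\pm0.1\bigr).
\end{equation}

\paragraph{The coefficient mean.}
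Apply the whole construction to the circuit $b_0\wedge\Gamma(b)$, which has one additional input $b_0$. Number the coordinates so that $X_{0,1}=|\theta_1|$, and take $w_I=(1/2,0,\dots,0)$ in \eqref{eq:prof}.

Let $\E$ refer to the product distribution proportional to $e^{-\|\theta\|_1+\theta_1/2}$. Then $\theta_1$ has density $\frac38e^{-|t|+t/2}$, mean $4/3$ and variance $40/9$. Direct integration gives
\begin{equation*}
  \E e^{-|\theta_1|}=\frac25,\qquad\E\,\theta_1e^{-|\theta_1|}=\frac8{75},\qquad
  \Cov\bigl(\theta_1,\,1-e^{-|\theta_1|}\bigr)=\frac{32}{75}.
\end{equation*}
Given $\theta_1$, both $b_0$ and $\min(X_{0,0},X_{0,1})$ have conditional mean $1-e^{-|\theta_1|}$. The other input bits are uniform and independent of this pair. By \eqref{eq:signal} and the Cauchy--Schwarz inequality,
\begin{equation*}
  \Cov\bigl(\theta_1,G\varphi(|\theta|)\bigr)=\frac{32}{75}\bigl(2\Lambda+\acc(\Gamma)\bigr)\pm0.022 .
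\end{equation*}
Applying Lemma~\ref{lem:expand} to the numerator and the denominator,
\begin{equation}\label{eq:F3}
\begin{split}
  F_3=\frac{\E\,\theta_1e^{\psi}}{\E e^\psi}
  &=\frac43+\frac\varepsilon2\Cov\bigl(\theta_1,\varphi(|\theta|)\bigr)+O(\varepsilon^2n^2)\\
  &=\frac43+\frac{16\,\varepsilon}{75\,G}\bigl(2\Lambda+\acc(\Gamma)\pm0.1\bigr).
\end{split}
\end{equation}

\paragraph{The Gaussian width.}
Return to the construction for $\Gamma$. If $y$ is standard normal, the coordinates of $X=\sqrt{\pi/2}\,|y|$ have mean one, variance $\pi/2-1$ and density at most $2/\pi$. The minimum of two of them has mean $2-\sqrt2$. By homogeneity, Lemma~\ref{lem:norm} and \eqref{eq:signal},
\begin{equation}\label{eq:F4}
  \sqrt{\pi/2}\ \E\|y\|_A=n-\frac\varepsilon G\bigl(LR+(4-2\sqrt2)\Lambda k+\acc(\Gamma)\pm0.01\bigr).
\end{equation}
The left side lies between $n/2$ and $n$, so taking logarithms reduces a gap by a factor of at most $n$.

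\paragraph{The expected log-partition function.}
Let $p\ge n$ be the number of columns of $A$, and put
\begin{equation*}
  \beta=\frac{p^2}{\varepsilon^4},\qquad\tau=2n\nu\beta,\qquad\lambda=\frac{\varepsilon^2}{2n\nu},\qquad\mu=\frac1{4n\nu}.
\end{equation*}
Then $\tau\Lc(x\mid y,A)=\beta J_y(x)$. Write $Z(y)=\int e^{-\beta J_y(x)}dx$. Since $J_y(x)\ge\|x\|_1$, eq.~\eqref{eq:J} gives
\begin{equation*}
  \log Z(y)\le p\log2-(\beta-1)\bigl(\|y\|_A-\varepsilon^2\bigr).
\end{equation*}
For a lower bound, let $x^*$ be a solution of $Ax=y$ of least $\ell_1$-norm, and integrate over $x^*+v$ with $\|v\|_\infty\le1/(\beta p)$. On this cube $\|v\|_1\le1/\beta$ and $\|Av\|\le2/\beta$, so
\begin{equation*}
  \frac1\beta\log Z(y)\ge-\|y\|_A-\frac1\beta-\frac{4\nu}{\beta^2}-\varepsilon^2(\|y\|_1+1)^2-\frac p\beta\log(\beta p).
\end{equation*}
Taking expectations yields $F_5/\beta=-\E\|y\|_A+O(\varepsilon^2n^2)$. By \eqref{eq:F4},
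\begin{equation}\label{eq:F5}
  \frac{\sqrt{\pi/2}}{\beta}\,F_5=-n+\frac\varepsilon G\bigl(LR+(4-2\sqrt2)\Lambda k+\acc(\Gamma)\pm0.1\bigr).
\end{equation}

\subsection{Completeness and coarse approximation}

In each of \eqref{eq:F1} and \eqref{eq:F2}--\eqref{eq:F5}, the explicit terms can be computed to any inverse-polynomial accuracy in polynomial time. The value $\acc(\Gamma)=1/2$ determines a threshold. Since $1/6>0.1$, the cases $\acc(\Gamma)\ge2/3$ and $\acc(\Gamma)\le1/3$ lie on opposite sides of it, at inverse-polynomial distance. We round the threshold to a rational number, losing at most half of this distance. For $F_4$, which decreases with the acceptance probability, we first negate the circuit.

This gives deterministic polynomial-time many-one reductions from the complete problem of Appendix~\ref{app:circuits}. Together with Appendix~\ref{app:member}, it proves that the five gap problems are complete. In particular, (iii) implies (i).

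If (i) holds, each gap problem has a deterministic polynomial-time algorithm. On any threshold $t$, an affirmative answer implies $F>t-\eta$, and a negative answer implies $F<t+\eta$. Since $|F|$ is polynomially bounded in the input length, bisection gives (ii). Clearly (ii) implies (iii), (iv) and (v).

Finally, assume (iv). Let $A$ be the matrix constructed from $\Gamma$. Let $t$ and $\eta\le1$ be a threshold and an inverse-polynomial gap for $\log Z_A$, obtained from \eqref{eq:F1}. Form the block-diagonal matrix $A'$ consisting of
\begin{equation*}
  m=\bigl\lceil(4n/\eta)^{1/\delta}\bigr\rceil
\end{equation*}
copies of $A$, where by decreasing $\delta$ we may assume that $1/\delta$ is an integer. Then $\log Z_{A'}=m\log Z_A$, and this differs from $mt$ by at least
\begin{equation*}
  m\eta\ge4(mn)^{1-\delta}.
\end{equation*}
By \eqref{eq:ZA}, an approximation to $\vol(K_{A'})$ within a factor $\exp((mn)^{1-\delta})$ determines the sign of the difference. Since $m$ is polynomial, (i) follows.

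The same argument shows that (v) implies (i). It uses \eqref{eq:F2}, the number of coefficients in place of $n$, and the fact that $Z_I$ is multiplicative over independent copies of the model. \qed

\end{document}
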